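# A Descent-or-Cycle Alternative for Fixed-Coefficient Splitting Methods in Generalized DC Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Step size conditions for nonconvex splitting methods are usually obtained by guessing a Lyapunov function and estimating its decrease with a lower bound for smooth functions. We prove that this technique is complete for a large family of methods, provided that the Lyapunov function may use finitely many past iterates. The methods have constant scalar coefficients, evaluate each function once per iteration, and treat the two nonsmooth terms as the Backward-Douglas-Rachford method does. They also satisfy explicit stability, consistency and nondegeneracy conditions.

On problems of arbitrary dimension whose smooth terms have curvature strictly inside given bounds, exactly one of two things happens. Either the method has Lyapunov functions with sufficient descent, or it has an attracting periodic orbit on a coercive semialgebraic problem. In the first case the primal iterates converge subsequentially on every coercive problem, and converge if the data are also semialgebraic. An example shows that the number of past iterates needed cannot be bounded, and that the backward step on the concave term can strictly enlarge the step size range.

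## Keywords

Backward-Douglas-Rachford Splitting Method, DC Programming, Step Size Range, Converse Lyapunov Theorem, Periodic Orbit

## 1. Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^d}F(x):=f(x)+h(x)-g(x),\qquad f=f_1+\dots+f_m,\tag{1}$$

in which each $f_i$ has a Lipschitz gradient, $h$ is proper and lower semicontinuous, and $g$ is finite and convex. The case of convex data is the generalized difference-of-convex (DC) program of Chuang *et al.* [1].

For $g=0$, Li and Pong [2] proved convergence of Douglas-Rachford splitting by means of a Lyapunov function. Themelis and Patrinos [3] estimated its decrease with a sharper lower bound for smooth functions and obtained a tight step size range. Pham *et al.* [4] added a proximal step on the conjugate $g^*$, which gives the Backward-Douglas-Rachford splitting method (BDRSM). Zhu and Wang [5] then applied the estimates of [3] to BDRSM and enlarged the range of [4] to

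$$\gamma<\min\Big\{\frac1{L},\ \frac{2-\nu}{2[\rho]_+}\Big\}.\tag{2}$$

Here $f$ is $L$-smooth and $\rho$-weakly convex, and $\nu\in(0,2)$ is the relaxation parameter. Other methods have been analyzed in the same manner, each with its own Lyapunov function [6]-[9].

These works raise a common question. Can the true step size range always be reached by such a proof, or may a method converge for reasons that no descent argument detects? We answer it for the following family, in which $A,B,C,D$ are fixed real matrices acting on tuples of vectors of $\mathbb R^d$.

**Algorithm 1.** Fixed-coefficient splitting method.

**Step 1.** Fix $\gamma>0$ and $\tau\ge0$. Choose a tuple of vectors $\xi_1$ and points $z_0,w_0$.

**Step 2.** For $n=1,2,\dots$, compute $x_n=(x_n^i)_{i\le m}$, $u_n=(u_n^i)_{i\le m}$, $s_n$, $w_n$, $z_n$ and $\xi_{n+1}$ such that

$$(x_n,s_n)=C\xi_n+D(u_n,z_n),\qquad \xi_{n+1}=A\xi_n+B(u_n,z_n),\tag{3}$$

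$$\begin{aligned}
u_n^i&=\nabla f_i(x_n^i),\\
w_n&\in\arg\min_w\Big\{g^*(w)-\langle w,z_{n-1}\rangle+\frac\tau2\|w-w_{n-1}\|^2\Big\},\\
z_n&\in\operatorname{prox}_{\gamma h}(s_n+\gamma w_n).
\end{aligned}\tag{4}$$

Under Assumption 1 on the matrices, we prove three results.

- For problems of all dimensions with curvature strictly inside given bounds, the method has either Lyapunov functions of finite memory or an attracting cycle (Theorem 9). Lyapunov functions therefore reach the true step size range, except possibly its endpoint (Corollary 11).
- The absence of attracting cycles alone yields the usual convergence theory: square-summable steps if $F$ is bounded below, bounded iterates with critical cluster points if $F$ is coercive, and convergence of $z_n$ if the data are also semialgebraic (Theorem 10).
- The memory required is unbounded, even among methods with two inertial terms. For these methods, $\tau>0$ can give a strictly larger range than $\tau=0$ (Theorem 12).

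For convex problems, the existence of a Lyapunov function of a prescribed form can be decided by semidefinite programming [10] [11]. Goujaud *et al.* [12] searched for cycles in a similar way and reported parameter regions in which neither object was found. The result closest to ours is due to Kharitenko and Scherer [13]. They showed that the O'Shea-Zames-Falb stability test for slope-restricted feedback systems becomes exact when all dimensions are allowed. From them we take the idea of turning the dual of an infeasible certificate into a high-dimensional counterexample. We also use the state-space form of [14], the interpolation technique of [15], and the robust rotation-invariant cycles of [16].

The stability result of [13] concerns a single equilibrium. Problem (1) may have many equilibria, some of them unstable, and a descent inequality controls only the increments of the iterates. The dual object may therefore drift to infinity. The main new step, Lemma 7, bends it into a periodic orbit without relaxing the assumptions on $h$ or $g$.

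Section 2 collects notation and known results. Section 3 proves the alternative and its consequences, and Section 4 lists what remains open.

**Remark 1** (Examples). Algorithm 1 includes the following methods.

(a) BDRSM is the case $m=1$ with
$$x_n=\xi_n-\gamma u_n,\qquad s_n=2x_n-\xi_n,\qquad \xi_{n+1}=\xi_n+\nu(z_n-x_n).$$

(b) Its Davis-Yin extension has $m=2$. It sets $x_n^2=x_n^1$ and subtracts $\gamma u_n^2$ from $s_n$.

(c) Inertial proximal DC methods have $m=1$, $\alpha\ge0$ and
$$x_n=z_{n-1}+\alpha(z_{n-1}-z_{n-2}),\qquad s_n=z_{n-1}+\sum_{l=1}^{l_0}\beta_l(z_{n-l}-z_{n-l-1})-\gamma u_n.$$
Without inertia, this is the method of [6] with constant parameters.

## 2. Preliminaries

We write $\partial$ for the limiting subdifferential, $\iota_S$ for the indicator function of $S$, and
$$\operatorname{prox}_{\gamma h}(y)=\arg\min_z\Big\{h(z)+\frac1{2\gamma}\|z-y\|^2\Big\}.$$
For any sequence, $\Delta y_n=y_{n+1}-y_n$. We identify $\mathbb C$ with $\mathbb R^2$, so that $\langle a,b\rangle=\operatorname{Re}(a\bar b)$. For $\theta\in\mathbb T=\mathbb R/2\pi\mathbb Z$ we put $\zeta=e^{\mathrm i\theta}$.

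A *run* is an infinite sequence satisfying (3) and (4). A differentiable function $f$ has *curvature in* $[-\rho,L]$ if $f+\frac\rho2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-f$ are convex.

**Definition 1.** Fix $\rho_h\in[0,1/\gamma]$. For $\rho,L\in\mathbb R^m_{++}$, the class $\mathcal P(\rho,L)$ consists of all problems (1), in all dimensions $d$, such that:

- each $f_i$ has curvature in $[-\rho_i,L_i]$;
- if $\rho_h<1/\gamma$, then $h+\frac{\rho_h}2\|\cdot\|^2$ is convex.

Thus $\rho_h=1/\gamma$ allows every proper lower semicontinuous $h$, as in [4] [5], while $\rho_h=0$ means that $h$ is convex. We put $\ell_i=L_i+\rho_i$. The notation $(\rho',L')<(\rho,L)$ means that $0<\rho_i'<\rho_i$ and $0<L_i'<L_i$ for all $i$.

**Lemma 1.** [17, Theorem 2.1.5] If $\psi$ is convex with an $\ell$-Lipschitz gradient, then

$$\psi(x')\ge\psi(x)+\langle\nabla\psi(x),x'-x\rangle+\frac1{2\ell}\|\nabla\psi(x')-\nabla\psi(x)\|^2.\tag{5}$$

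Applied to $f+\frac\rho2\|\cdot\|^2$, this is the lower bound for smooth functions used in [3].

**Theorem 2** (Herglotz). [18, Section 11.8] Let $(R_k)_{k\in\mathbb Z}$ be real square matrices such that every finite block Toeplitz matrix $(R_{l-l'})_{l,l'}$ is positive semidefinite. Then $R_k=\int_{\mathbb T}\zeta^kM(d\theta)$ for a finite measure $M$ with Hermitian positive semidefinite values.

**Theorem 3** (Łojasiewicz inequality). [19], [20, Lemma 6] Let $\mathcal L$ be proper, lower semicontinuous and semialgebraic, and equal to a finite constant $\mathcal L_*$ on a compact set $\Omega$. There are $\vartheta\in[1/2,1)$ and $c,\eta>0$ such that
$$(\mathcal L(y)-\mathcal L_*)^\vartheta\le c\operatorname{dist}(0,\partial\mathcal L(y))$$
whenever $\operatorname{dist}(y,\Omega)<\eta$ and $0<\mathcal L(y)-\mathcal L_*<\eta$.

## 3. Step Size Result and Convergence Analysis

Let $H(\zeta)=D+C(\zeta I-A)^{-1}B$ be the transfer matrix from $(u,z)$ to $(x,s)$. Let $H_{xz}$ be its column from $z$ to $x$, and $H_{su}$ its row from $u$ to $s$.

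**Assumption 1.**

(i) $D$ is lower triangular after a simultaneous permutation of rows and columns. Its diagonal is $(-\gamma_1,\dots,-\gamma_m,0)$, with $0\le\gamma_i<1/\rho_i$.

(ii) The spectral radius of $A$ is less than one.

(iii) $H(1)(u,z)=(z,\dots,z,\ z-\gamma\sum_iu^i)$.

(iv) For $|\zeta|=1$, the column $H_{xz}(\zeta)$ is nonzero and no entry of $H_{su}(\zeta)$ vanishes.

Condition (i) says that the functions are evaluated one after another, with a gradient step for $f_i$ if $\gamma_i=0$ and a proximal step otherwise. In particular, if $\operatorname{dom}h$ is bounded, any finite number of iterations extends to a run. Condition (ii) says that the method converges for $f_i=g=0$ and $h=\iota_{\{0\}}$. Condition (iii) gives the correct fixed points, and (iv) is a nondegeneracy condition.

For BDRSM,
$$A=1-\nu,\qquad H_{xz}=\frac{\nu}{\zeta-1+\nu},\qquad H_{su}=-\gamma\,\frac{2\zeta-2+\nu}{\zeta-1+\nu},$$
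so Assumption 1 holds whenever $\nu\in(0,2)$ and $\gamma\rho_1<1$. The same is true in Remark 1(b), where the new entry of $H_{su}$ is $-\gamma$. It always holds in Remark 1(c), where $A$ is nilpotent, $H_{xz}=\zeta^{-1}(1+\alpha-\alpha\zeta^{-1})$ and $H_{su}=-\gamma$. Assumption 1 is in force from now on.

Put $t_n=z_{n-1}-\tau(w_n-w_{n-1})$, so that the $w$-update reads $t_n\in\partial g^*(w_n)$. Define
$$\omega_n=(\xi_n,u_n,z_n,w_n,t_n)\ \text{ if }\tau>0,\qquad \omega_n=(\xi_n,u_n,z_n)\ \text{ if }\tau=0.$$
Both $\omega_n$ and $\Delta\omega_n$ solve the linear equations

$$\xi_{n+1}=A\xi_n+B(u_n,z_n),\qquad t_{n+1}=z_n-\tau(w_{n+1}-w_n),\tag{6}$$

where the second equation is omitted if $\tau=0$. By (3), $x_n$ and $s_n$ are linear functions of $\omega_n$.

At each iteration, we attach two vectors and a number to each function:

$$\begin{aligned}
p^i&=x^i-q^i/\ell_i,& q^i&=u^i+\rho_ix^i,& a^i&=f_i(x^i)+\tfrac{\rho_i}2\|x^i\|^2-\tfrac1{2\ell_i}\|q^i\|^2,\\
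p^h&=z,& q^h&=(s-z)/\gamma+\rho_hz+w,& a^h&=h(z)+\tfrac{\rho_h}2\|z\|^2,\\
p^g&=w,& q^g&=t,& a^g&=g^*(w).
\end{aligned}$$

The letter $i$ always ranges over $1,\dots,m$. For $j\in\{1,\dots,m,h,g\}$, define the *gaps*
$$G^j(n,n')=a^j_{n'}-a^j_n-\langle q^j_n,p^j_{n'}-p^j_n\rangle,\qquad b_n^j=G^j(n+1,n).$$
Finally, let $r_n=(s_n-z_n)/\gamma+\sum_iu_n^i$ and $E_n=\mathcal L(x_n,u_n,z_n,w_n)$, where
$$\mathcal L(x,u,z,w)=\sum_i\big(f_i(x^i)+\langle u^i,z-x^i\rangle\big)+h(z)+g^*(w)-\langle w,z\rangle.$$

**Lemma 4.** Every run on $\mathcal P(\rho,L)$ has the following properties.

(i) All gaps are nonnegative. For each $(\rho',L')<(\rho,L)$ there is $\varepsilon>0$ such that all runs on $\mathcal P(\rho',L')$ satisfy

$$G^i(n,n')\ge\varepsilon\big(\|x^i_{n'}-x^i_n\|^2+\|u^i_{n'}-u^i_n\|^2\big).\tag{7}$$

(ii) For $k\ge1$,

$$\begin{aligned}
G^j(n,n+k)&=\sum_{0\le l'\le l<k}\langle\Delta q^j_{n+l'},\Delta p^j_{n+l}\rangle-\sum_{0\le l<k}b^j_{n+l},\\
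G^j(n+k,n)&=\sum_{0\le l<l'<k}\langle\Delta q^j_{n+l'},\Delta p^j_{n+l}\rangle+\sum_{0\le l<k}b^j_{n+l}.
\end{aligned}\tag{8}$$

(iii) The vectors $r_n$ and $z_n-x_n^i$ are linear functions of $\Delta\xi_n$, and there is a fixed quadratic form $Q$ such that

$$E_{n+1}-E_n=Q(\Delta\omega_n)-\sum_jb_n^j.\tag{9}$$

*Proof.* (i) For $j=i$, apply (5) to $f_i+\frac{\rho_i}2\|\cdot\|^2$. For $j=g$, and for $j=h$ with $\rho_h<1/\gamma$, use the subgradient inequality. For $\rho_h=1/\gamma$, use the minimality of $z_n$ in its subproblem.

To prove (7), drop the indices and put $R=\ell/2$ and $c=(L-\rho)/2$. The gap between $(x,u)$ and $(x',u')$ equals
$$f(x')-f(x)-\tfrac12\langle u+u',x'-x\rangle+\tfrac R4\|x'-x\|^2-\tfrac1{4R}\|u'-u-c(x'-x)\|^2.$$
On the smaller class, this stays nonnegative when $R$ is slightly decreased. The difference of the two expressions is positive definite in $(x'-x,u'-u)$.

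(ii) Sum the identity $\Delta a_l^j=\langle q^j_{l+1},\Delta p^j_l\rangle-b^j_l$.

(iii) By (3), $(x_n,s_n)=H(1)(u_n,z_n)-C(I-A)^{-1}\Delta\xi_n$. The first claim now follows from Assumption 1(iii). The definition of $b_n^j$ gives
$$\begin{aligned}
f_i(x^i_{n+1})-f_i(x^i_n)&=\langle u^i_{n+1},\Delta x^i_n\rangle+\tfrac{\rho_i}2\|\Delta x^i_n\|^2-\tfrac1{2\ell_i}\|\Delta q^i_n\|^2-b^i_n,\\
h(z_{n+1})-h(z_n)&=\langle(s_{n+1}-z_{n+1})/\gamma+w_{n+1},\Delta z_n\rangle+\tfrac{\rho_h}2\|\Delta z_n\|^2-b^h_n,\\
g^*(w_{n+1})-g^*(w_n)&=\langle z_n,\Delta w_n\rangle-\tau\|\Delta w_n\|^2-b^g_n.
\end{aligned}$$
Adding the increments of the bilinear terms of $\mathcal L$, we obtain (9) with
$$\begin{aligned}Q={}&\langle r_n+\Delta r_n,\Delta z_n\rangle+\tfrac{\rho_h}2\|\Delta z_n\|^2-\tau\|\Delta w_n\|^2\\&+\sum_i\Big(\langle z_n-x^i_n,\Delta u^i_n\rangle+\tfrac{\rho_i}2\|\Delta x^i_n\|^2-\tfrac1{2\ell_i}\|\Delta q^i_n\|^2\Big).\end{aligned}$$
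By the first claim, this is a quadratic form in $\Delta\omega_n$. $\square$

Identities (8) and (9) are algebraic. They hold for every solution of the linear equations, with arbitrary numbers in place of the $a_n^j$.

If $\tau=0$, we merge the indices $h$ and $g$ into a single index $0$, with
$$b_n^0=b_n^h+b_n^g,\qquad p^0=z,\qquad q^0=q^h-w.$$
For this index we shall use only the inequality $b_n^0\ge0$. Accordingly, let $\mathcal I=\{1,\dots,m,h,g\}$ if $\tau>0$, and $\mathcal I=\{0,1,\dots,m\}$ if $\tau=0$. A pair $(j,k)\in\mathcal I\times(\mathbb Z\setminus\{0\})$ is *admissible* if $j\neq0$ or $k=-1$.

**Definition 2.** A *formula of memory* $K\ge1$ is a linear combination $\Phi_n$ of the values $f_i(x_l^i),h(z_l),g^*(w_l)$ and of inner products of the vectors in $\xi_l,u_l,z_l,w_l,t_l$, for $n-K\le l\le n$. Its coefficients do not depend on $n$, the problem or the dimension.

It is a *Lyapunov function* on a class if, for $c=1$ and some $\delta>0$, every run on that class satisfies

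$$\Phi_n-\Phi_{n+1}\ge\delta\Big(|\Phi_n-cE_n|+\sum_{l=n-K}^n\|\Delta\omega_l\|^2\Big)\qquad(n>K).\tag{10}$$

**Definition 3.** An *attracting cycle* is a periodic run with nonconstant $z_n$ whose distance to every run with sufficiently close initial points tends to zero.

We first show that the normalization $c=1$ is harmless and that a lower bound on $\Phi_n$ is automatic.

**Lemma 5.** Suppose that a formula satisfies (10) on $\mathcal P(\rho,L)$ for some $c\in\mathbb R$ and $\delta>0$.

(i) If $(\xi_n,z_n)$ is bounded, then the run is bounded and $\Delta\omega_n\to0$. Every cluster point $(z^*,w^*)$ of $(z_n,w_n)$ satisfies $\Phi_n\downarrow cF(z^*)$ and

$$w^*\in\partial g(z^*),\qquad z^*\in\operatorname{prox}_{\gamma h}\big(z^*-\gamma\nabla f(z^*)+\gamma w^*\big).\tag{11}$$

(ii) $c>0$.

(iii) Along every run, $\Phi_n\ge c\min\{F(z):z\in\operatorname{conv}\{z_{n-K},\dots,z_n\}\}$ for $n>K$.

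*Proof.* (i) By Assumption 1(i), $x_n,u_n,s_n$ are bounded. Fix $\bar w\in\operatorname{dom}g^*$. Whenever $\|w_n-\bar w\|\ge\|w_{n-1}-\bar w\|$, we have
$$g^*(w_n)-g^*(\bar w)\le\langle t_n,w_n-\bar w\rangle\le\langle z_{n-1},w_n-\bar w\rangle.$$
Since $g$ is finite, $g^*$ grows superlinearly, so these $w_n$ lie in a fixed ball. At all other steps the distance to $\bar w$ decreases. Hence $w_n$ and $t_n$ are bounded, and so is $g^*(w_n)=\langle w_n,t_n\rangle-g(t_n)$. The values $h(z_n)$ are bounded below by lower semicontinuity and above by the minimality of $z_n$.

Thus $\Phi_n$ is bounded. By (10), $\Delta\omega_n\to0$ and $\Phi_n-cE_n\to0$. Consequently $r_n$, $z_n-x_n^i$ and $t_n-z_n$ tend to zero. Passing to the limit in the subproblems along a convergent subsequence gives (11) and $h(z_n)\to h(z^*)$. Along that subsequence, $E_n\to F(z^*)$.

(ii) For $\lambda\in[0,1]$, take $f_i=-\frac{\lambda\rho_i}2\|\cdot\|^2$ and $g=0$. By Assumption 1(i), equations (3) become
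$$\xi_{n+1}=A_\lambda\xi_n+B_\lambda z_n,\qquad s_n=C_\lambda\xi_n,$$
with matrices continuous in $\lambda$ and $A_0=A$.

Suppose that $A_\lambda$ has an eigenvalue of modulus one. An eigenvector gives a bounded run in $\mathbb C$ with $h=\iota_{\{0\}}$, so the eigenvalue is $1$ by (i). Assumption 1(iii) then gives $x=u=0$, and so $1$ is an eigenvalue of $A$, a contradiction. By continuity, $A_1$ has spectral radius less than one.

The function $y\mapsto C_1(yI-A_1)^{-1}B_1$ is therefore continuous on $[1,\infty)$. It equals $1+\gamma\sum_i\rho_i$ at $y=1$ and tends to zero at infinity, so it equals $1$ at some $y>1$.

Take $d=1$, $\lambda=1$ and $h=\iota_{[-1,1]}$. For small $\eta>0$, there is a run with $z_n=s_n=\eta y^n$ and $\xi_n=(yI-A_1)^{-1}B_1z_n$ for $n\le K+2$, where $z_0=\eta$ and $w_0=0$. By homogeneity and (10),
$$y^2\Phi_{K+1}=\Phi_{K+2}<\Phi_{K+1},$$
so $\Phi_{K+1}<0$. The run is bounded, and (i) yields $cF(z^*)<0$. Since $F\le0$ on its domain, $c>0$.

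(iii) Fix $n$, let $S$ be the convex hull in the statement, and put $\tilde h=h+\iota_S$. With $\psi_i=f_i+\frac{\rho_i}2\|\cdot\|^2$, define
$$\tilde f_i=(\psi_i^*+\iota_{\{\|\cdot\|\le R\}})^*-\tfrac{\rho_i}2\|\cdot\|^2.$$
Because $\psi_i^*$ is $1/\ell_i$-strongly convex, $\tilde f_i$ has curvature in $[-\rho_i,L_i]$. For large $R$, its values and gradients agree with those of $f_i$ on $S$ and at $x^i_{n-K},\dots,x^i_n$.

Iterations $n-K,\dots,n$ thus begin a run for $(\tilde f,\tilde h,g)$. Along this run $z_l\in S$ and $\|u_l^i+\rho_ix_l^i\|\le R$. Hence $\xi_{l+1}-A_1\xi_l$ is bounded, and so is $\xi_l$. By (i), $\Phi_n\ge cF(z^*)$ for some $z^*\in S$. $\square$

We now describe the obstruction to a Lyapunov function. Let $V(\theta)$ be the space of complex vectors $v$ for which $\omega_n=\zeta^nv$ solves (6). Its components $u,z,w$ are free, and
$$\xi=(\zeta I-A)^{-1}B(u,z),\qquad t=\bar\zeta z-\tau(1-\bar\zeta)w,\qquad (x,s)=H(\zeta)(u,z).$$
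Here and below, the components $w,t$ of such vectors are omitted if $\tau=0$. The orthogonal projector $\Pi(\theta)$ onto $V(\theta)$ is smooth in $\theta$, and $\Pi(0)$ is real.

A *spectral measure* is a finite positive semidefinite matrix measure $M$ on $\mathbb T$ with $M(d\theta)=\Pi(\theta)M(d\theta)\Pi(\theta)$. We regard $p^j,q^j,x^i,u^i$ as real row vectors acting on $\omega$, and $Q$ as a real symmetric matrix. Put
$$\mu^j=p^jM(q^j)^\top,\qquad\sigma^i=x^iM(x^i)^\top+u^iM(u^i)^\top.$$

For $k\ge1$, the double sums in (8) correspond to the kernels
$$\kappa_k=\sum_{0\le l'\le l<k}\zeta^{l-l'},\qquad \kappa_{-k}=\sum_{0\le l<l'<k}\zeta^{l-l'},$$
whose sum is $|1+\zeta+\dots+\zeta^{k-1}|^2$. For all $k\ne0$, we have $|\kappa_k|\le k^2$ and

$$\kappa_k(0)=\frac{k(k+1)}2,\qquad\kappa_k(\theta)=\frac{1-\zeta^k}{|1-\zeta|^2}+\frac k{1-\zeta}\quad(\theta\ne0).\tag{12}$$

**Definition 4.** A *profile* is a nonzero spectral measure $M$ together with $b\in\mathbb R^{\mathcal I}$ such that

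$$\sum_{j\in\mathcal I}b^j=\operatorname{tr}(QM(\mathbb T))\tag{13}$$

and, for all admissible $(j,k)$,
$$J_k^j:=\operatorname{Re}\int\kappa_k\,d\mu^j-kb^j\ge0.$$

By (8) and (9), a profile describes stationary increments with nonnegative gaps along which $E_n$ does not change.

**Lemma 6.** Let $(\rho',L')<(\rho,L)$. If there is no Lyapunov function on $\mathcal P(\rho',L')$, then there are a profile and $\varepsilon>0$ such that

$$J_k^i\ge\varepsilon\int|1+\zeta+\dots+\zeta^{|k|-1}|^2\,d\sigma^i\qquad(1\le i\le m,\ k\ne0).\tag{14}$$

*Proof.* Fix $K\ge1$. We encode $K+2$ consecutive iterates by the Gram matrix $X$ of their $K+1$ increments and the numbers $b_l^j$, for $j\in\mathcal I$ and $0\le l\le K$.

Let $\mathcal C_K$ be the set of all pairs $(X,b)$ such that $X\succeq0$, the increments represented by $X$ solve (6), and all admissible gaps are nonnegative and satisfy (7) where applicable. The gaps are computed from (8), so these last conditions are linear. Thus $\mathcal C_K$ is a closed convex cone containing the data of every run on $\mathcal P(\rho',L')$.

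On this cone $b\ge0$. Hence its section $\{T=1\}$ is compact, where $T=\operatorname{tr}X+\sum_{j,l}b_l^j$.

Let $Y^-$ and $Y^+$ be the parts of $(X,b)$ belonging to the first and last $K$ increments. Consider the linear map
$$(X,b)\longmapsto\Big(Y^+-Y^-,\ Q(\Delta\omega_K)-\sum_jb_K^j\Big).$$
Suppose that it does not vanish on the section. Strict separation gives a linear functional $\Lambda$ and a number $c$ with
$$\Lambda(Y^+-Y^-)+c\Big(Q(\Delta\omega_K)-\sum_jb_K^j\Big)\le-T\quad\text{on }\mathcal C_K.$$
Let $Y_n$ be the data of the last $K$ increments ending at $\omega_n$, and put $\Phi_n=cE_n+\Lambda(Y_n)$. By (9), $\Phi_n-\Phi_{n+1}\ge T$. Moreover, $|\Lambda(Y_n)|$ is at most a constant times $T$, so (10) holds. By Lemma 5(ii), $\Phi/c$ is a Lyapunov function, contrary to the hypothesis.

Therefore, for each $K$, some nonzero element of $\mathcal C_K$ has $X=(R_{l-l'})$ block Toeplitz, $b_l^j=b^j$ independent of $l$, and $\sum_jb^j=\operatorname{tr}(QR_0)$. Normalize it by $\operatorname{tr}R_0+\sum_jb^j=1$, and take a diagonal limit as $K\to\infty$. Theorem 2 gives $R_k=\int\zeta^kdM$.

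Write (6) as $P_0\omega_n+P_1\omega_{n+1}=0$. The vanishing of the squared defect reads
$$\int\operatorname{tr}\big[(P_0+\zeta P_1)M(d\theta)(P_0+\zeta P_1)^*\big]=0,$$
so $M$ is a spectral measure. Equation (13) holds in the limit, and together with the normalization it shows that $M\neq0$. The gap inequalities become $J_k^j\ge0$ and (14). $\square$

For $\theta\ne0$ and $v\in V(\theta)$, the *mode* $\omega_n=\zeta^nv/(\zeta-1)$ is a planar solution of (6). Its increments have the spectral measure with mass $vv^*$ at $\theta$. By orthogonal direct sums, every finitely supported spectral measure on $\mathbb T\setminus\{0\}$ comes from a *rotating solution* $\omega_n=U^n\omega_0$, where $U$ is an orthogonal matrix acting on each vector. For such a solution, put

$$\begin{aligned}\hat J_k^j&=\langle q_0^j,p_0^j-p_k^j\rangle=\operatorname{Re}\int\frac{1-\zeta^k}{|1-\zeta|^2}\,d\mu^j,\\ \hat b^j&=\hat J_{-1}^j=\operatorname{Re}\int\frac{d\mu^j}{1-\zeta}.\end{aligned}\tag{15}$$

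These quantities add under direct sums. Apply (9) with all $a_n^j=0$, and with $w_n=0$ if $\tau=0$. Then $E_n$ is constant, so $\hat b$ satisfies (13). By (12), for any $b$,

$$J_k^j=\hat J_k^j+k(\hat b^j-b^j).\tag{16}$$

We also note that a rotating solution with $u^i=0$ has

$$\hat J_k^i=\frac{\rho_iL_i}{2\ell_i}\|x_k^i-x_0^i\|^2.\tag{17}$$

Call a rotating solution a *strict cycle* if $U^N=I$ for some $N\ge2$ and $\hat J_k^j>0$ for all admissible $(j,k)$ with $N\nmid k$. For $j=i$, we waive this requirement when $(x_k^i,u_k^i)=(x_0^i,u_0^i)$.

**Lemma 7** (closing a profile). If some profile satisfies (14), then there is a strict cycle.

*Proof.* **Case 1: for some $i_0\in\{1,\dots,m\}$, $J_k^{i_0}>0$ for all $k\neq0$.**

a) We first make every inequality hold with a quadratic margin. Let $v_0\in V(0)$ have $z=w=1$ and $u^i=-\rho_i/2$. Assumption 1(iii) gives
$$c^j:=(p^jv_0)(q^jv_0)>0\qquad(j\in\mathcal I).$$
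Add the mass $\eta v_0v_0^\top$ at $\theta=0$, and add $\eta c^j/2$ to each $b^j$. Restore (13) by adding a further amount $\eta c_0$ to $b^{i_0}$, where $c_0$ does not depend on $\eta$.

Each $J_k^j$ increases by $\eta c^jk^2/2$, and $J_k^{i_0}$ changes by a further $-\eta c_0k$. For $|k|\ge4|c_0|/c^{i_0}$, the latter term is absorbed by half of the former. For the finitely many other $k$, it is absorbed by $J_k^{i_0}>0$ if $\eta$ is small. Hence, for some $\eta_1>0$, the new profile satisfies $J_k^j\ge2\eta_1k^2$ for all admissible pairs.

b) Next we discretize the measure. Replace its atom at zero by the real part $M_0$ of that atom. This changes neither $J_k^j$ nor (13).

Discard the mass on $0<|\theta|<\theta_0$, and divide $|\theta|\ge\theta_0$ into short arcs. In each arc choose a rational multiple $\theta'$ of $2\pi$, and replace the mass $X$ of the arc by an atom $\Pi(\theta')X\Pi(\theta')$ at $\theta'$. Call the sum of these atoms $M'$.

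The functions $\kappa_k/k^2$ are bounded by one and, by (12), equicontinuous on $|\theta|\ge\theta_0$. Choosing first $\theta_0$ and then the arcs small, we make the changes in $J_k^j/k^2$ arbitrarily small, uniformly in $k$. A small change of $b^{i_0}$ restores (13).

Put $\alpha^j=p^jM_0(q^j)^\top$ and $\beta^j=b^j-\hat b^j(M')$. Then $\sum_j\beta^j=\operatorname{tr}(QM_0)$, and for admissible pairs

$$J_k^j=\hat J_k^j(M')+\frac{\alpha^j}2k^2+\Big(\frac{\alpha^j}2-\beta^j\Big)k\ge\eta_1k^2.\tag{18}$$

Since $\hat J_k^j(M')$ is bounded in $k$, we have $\alpha^j>0$ for $j\ne0$.

c) Finally, we replace the atom at zero by a slow rotation. For $v\in V(0)$ and small $\theta>0$, place the mass
$$X_\theta=\Pi(\theta)(M_0+\theta vv^*)\Pi(\theta)$$
at $\theta$. Let $\alpha_\theta^j=\operatorname{Re}(p^jX_\theta(q^j)^\top)$, and let $\beta_\theta^j$ be the value of $\hat b^j$ for this atom. Clearly $\alpha_\theta^j\to\alpha^j$ as $\theta\downarrow0$.

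The matrix $M_0$ is real, $\Pi$ is smooth, and $(1-\zeta)^{-1}=\mathrm i/\theta+1/2+O(\theta)$. Therefore (15) gives
$$\beta_\theta^j\longrightarrow\beta_0^j-\operatorname{Im}\big((p^jv)\overline{(q^jv)}\big),$$
with $\beta_0^j$ independent of $v$.

If $v$ has $z=1$, this imaginary part equals $-\operatorname{Im}u^i$ for $j=i$, and $\operatorname{Im}w$ for $j=g$. These components are free. We can thus arrange that $\beta_\theta^j\to\beta^j$ for every index except $h$ or $0$. The remaining index follows, because
$$\sum_j\beta_\theta^j=\operatorname{tr}(QX_\theta)\longrightarrow\sum_j\beta^j.$$

Take $\theta=2\pi/N$, where $N$ is a large multiple of the period of $M'$. By (15), the sum of $M'$ and this atom has
$$\hat J_k^j=\hat J_k^j(M')+\alpha_\theta^j\,\frac{1-\cos k\theta}{2-2\cos\theta}+\Big(\frac{\alpha_\theta^j}2-\beta_\theta^j\Big)\frac{\sin k\theta}{\sin\theta}.$$
For $|k|\le N/2$, the first fraction is at least $2k^2/\pi^2$ and the second has modulus at most $|k|$. Hence there is $k_1\ge2$, independent of large $N$, such that $\hat J_k^j>0$ for $j\neq0$ and $k_1\le|k|\le N/2$.

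For the finitely many admissible pairs with $|k|<k_1$, the expression tends to the positive number (18). By periodicity, we obtain a strict cycle for large $N$.

**Case 2: for every $i$, some $J_k^i$ with $k\ne0$ vanishes.**

By (14), $\sum_i\sigma^i$ consists of finitely many atoms at nonzero rational multiples of $2\pi$. Let $\Theta$ be the set of these atoms. Let $N\ge1$ be least such that $N\theta=0$ in $\mathbb T$ for all $\theta\in\Theta$, and put $Z=\{\theta\ne0:N\theta=0\}$.

a) We show that the profile is itself periodic. Outside $\Theta$, the $x$- and $u$-components of $M$ vanish. By Assumption 1(iv), so do its $z$- and $\xi$-components. If $\tau=0$, then $M$ is therefore carried by $Z$.

If $\tau>0$, then $\operatorname{Re}\mu^g=-\tau(1-\cos\theta)M_{ww}$ outside $\Theta$, while
$$0\le J_N^g+J_{-N}^g=\int|1+\zeta+\dots+\zeta^{N-1}|^2\,d\operatorname{Re}\mu^g.$$
The integrand vanishes exactly on $Z$, so $M$ is carried by $Z\cup\{0\}$. The atom at zero has only a $ww$-entry and contributes to no $\mu^j$.

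In both situations, (16) holds with $\hat J$ and $\hat b$ computed from $M|_Z$. Letting $k\to\pm\infty$ gives $b^j=\hat b^j$ for $j\ne0$. If $\tau=0$, (13) gives $b^0=\hat b^0$ as well. If $\tau>0$, (13) gives
$$0=\operatorname{tr}(QM(\{0\}))=-\tau M_{ww}(\{0\}).$$
Thus $M$ is carried by $Z$ and $\hat J_k^j=J_k^j$. Since $M\ne0$, we have $N\ge2$.

b) We make the inequalities strict. For each $\theta\in\Theta$, choose $i(\theta)$ with $\sigma^{i(\theta)}(\{\theta\})>0$. Choose a vector in $V(\theta)$ with $z=1$ and $u^i=0$ for $i\ne i(\theta)$. If $\tau>0$, take $w=\bar\zeta/(1+\tau(1-\bar\zeta))$, so that $t=w\ne0$. By Assumption 1(iv), we can choose $u^{i(\theta)}$ so that $q^h=1$, or $q^0=1$ if $\tau=0$.

Add small multiples of these modes by direct sum. For $j\in\mathcal I\cap\{h,g,0\}$, they add positive real mass to $\mu^j$ at every point of $\Theta$. By (15) and the minimality of $N$, the required inequalities for these indices become strict.

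Now fix $i$ and $k$ modulo $N$. If $k\theta\ne0$ for some atom of $\sigma^i$, then $\hat J_k^i>0$ by (14), and this survives a small addition. Otherwise, $(x^i,u^i)$ is $k$-periodic in the old solution and in the new modes with $i(\theta)=i$. The other new modes have $u^i=0$. By (17), either $\hat J_k^i>0$ or $(x_k^i,u_k^i)=(x_0^i,u_0^i)$. $\square$

**Lemma 8.** If there is a strict cycle, then the method has an attracting cycle on a coercive semialgebraic problem in $\mathcal P(\rho',L')$ for some $(\rho',L')<(\rho,L)$.

*Proof.* The finitely many strict inequalities survive a small decrease of $(\rho,L)$. After renaming the constants, it suffices to construct the problem in $\mathcal P(\rho,L)$.

Suppose first that $\tau=0$, so that $w_n$ has yet to be defined. Add a small mode with $u=0$ and $z\ne0$ at each nontrivial $N$-th root of unity. By (17) and $\hat b^0>0$, the cycle remains strict. The discrete Fourier transform shows that $z_0,\dots,z_{N-1}$ are now affinely independent.

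We may therefore choose $w_0$ with prescribed values $c_k=\langle w_0,z_k-z_0\rangle$ for $k\ne0$ modulo $N$. Take $c_{-1}=\hat b^0/2$ and all the others sufficiently negative, and note that $c_0=0$. Put $w_n=U^nw_0$ and $t_n=z_{n-1}$. Then, for $N\nmid k$,
$$\langle q_0^h,z_0-z_k\rangle=\hat J_k^0-c_k>0,\qquad\langle t_0,w_0-w_k\rangle=c_{-1}-c_{-1-k}>0.$$
Thus, for every $\tau\ge0$,

$$\langle q_n^h,z_n-z_k\rangle>0,\qquad\langle t_n,w_n-w_k\rangle>0\qquad(k\not\equiv n \bmod N).\tag{19}$$

Define
$$h=\iota_{\operatorname{conv}\{z_n\}}-\tfrac{\rho_h}2\|\cdot\|^2,\qquad g=\max_n\langle w_n,\cdot\rangle.$$
Since $\rho_h\le1/\gamma$, the two subproblems in (4) minimize convex quadratic or linear functions over polytopes. Their negative gradients at $z_n$ and $w_n$ are $q_n^h$ and $t_n$. By (19), these points are the unique solutions, and remain so for all nearby inputs.

To construct $f_i$, drop the index $i$ and define
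$$\chi(p)=\max_{\|y\|\le\eta}\Big\{\langle y,p\rangle-\frac{L}{2\rho\ell}\|y\|^2\Big\},\qquad\varphi(p)=\max_n\{\langle q_n,p-p_n\rangle+\chi(p-p_n)\},$$
$$f_i(x)=\min_p\Big\{\varphi(p)+\frac\ell2\|x-p\|^2\Big\}-\frac\rho2\|x\|^2.$$
The first term of $f_i$ is a Moreau envelope of a convex function, so $f_i$ has curvature in $[-\rho,L]$.

We have $0\le\chi\le\eta\|\cdot\|$. By strictness, for small $\eta$ and $p$ near $p_n$,
$$\varphi(p)=\langle q_n,p-p_n\rangle+\frac{\rho\ell}{2L}\|p-p_n\|^2.$$
Near $x_n=p_n+q_n/\ell$, the envelope therefore has gradient $q_n+\rho(x-x_n)$. Hence $\nabla f_i\equiv u_n^i$ near $x_n^i$.

All these functions are semialgebraic, and $F$ is coercive because $\operatorname{dom}h$ is compact. The rotating solution is a run along which $u_n,z_n,w_n$ are locally constant functions of $(\xi_n,z_{n-1},w_{n-1})$. A sufficiently close run thus has the same $u_n,z_n,w_n$ for all $n\geq1$. Its error in $\xi_n$ is $A^{n-1}$ times the initial error, which stays small and tends to zero. $\square$

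We can now state the main result.

**Theorem 9** (sufficient descent or an attracting cycle). Under Assumption 1, exactly one of the following holds.

(a) For every $(\rho',L')<(\rho,L)$, Algorithm 1 has a Lyapunov function of finite memory on $\mathcal P(\rho',L')$.

(b) For some $(\rho',L')<(\rho,L)$, Algorithm 1 has an attracting cycle on a coercive semialgebraic problem in $\mathcal P(\rho',L')$.

*Proof.* If (a) fails, Lemmas 6, 7 and 8 give (b). Along a periodic run, any formula $\Phi_n$ is periodic, so (10) forces $\Delta\omega_n=0$. Hence (a) and (b) exclude each other. $\square$

The descent inequality constructed in Lemma 6 uses only the gap inequalities. Thus the lower bound (5) and the optimality of the two subproblems, applied between finitely many iterates, always suffice to prove (a).

**Theorem 10** (convergence). Suppose that Assumption 1 holds and that no coercive semialgebraic problem in $\mathcal P(\rho,L)$ has an attracting cycle. Let $(\rho',L')<(\rho,L)$. Then there is a Lyapunov function on $\mathcal P(\rho',L')$, and every run on this class has the following properties.

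(i) $\displaystyle\delta\sum_{n>K}\|\Delta\omega_n\|^2\le\Phi_{K+1}-\inf F$, with $K$ and $\delta$ independent of the problem and dimension.

(ii) If $F$ is coercive, the run is bounded and every cluster point $z^*$ of $z_n$ satisfies
$$0\in\nabla f(z^*)+\partial h(z^*)-\partial g(z^*).$$

(iii) If $F$ is coercive and all $f_i,h,g$ are semialgebraic, then $\sum_n\|\Delta\omega_n\|<\infty$. In particular, $z_n$ converges.

*Proof.* Theorem 9 provides the Lyapunov function.

(i) Sum (10) and apply Lemma 5(iii).

(ii) By (i), $\Delta\omega_n\to0$. By Lemma 5(iii), the convex hull of $z_{n-K},\dots,z_n$ meets the bounded set $\{F\le\Phi_{K+1}\}$. Thus $z_n$ is bounded. Lemma 4(iii) bounds $x_n$, hence $u_n$, and Assumption 1(ii) then bounds $\xi_n$. Now apply Lemma 5(i) and the optimality condition for (11).

(iii) Put $d_n=\Phi_n-\Phi_{n+1}$, $\Phi_*=\lim\Phi_n$ and $e_n=\Phi_n-\Phi_*$. The vector
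$$\big(0,\ (z_n-x_n^i)_i,\ r_n,\ t_n-z_n\big)$$
belongs to $\partial\mathcal L(x_n,u_n,z_n,w_n)$. By Lemma 4(iii) and (10), its norm is $O(\sqrt{d_n})$.

On the cluster set, $\mathcal L=\Phi_*$ by Lemma 5(i). Theorem 3 gives $[E_n-\Phi_*]_+^\vartheta=O(\sqrt{d_n})$. Since $|\Phi_n-E_n|\le d_n/\delta$ and $\vartheta\ge1/2$, there is $c_1$ with $e_n^\vartheta\le c_1\sqrt{d_n}$ for large $n$. If $e_n>0$, concavity yields
$$\sqrt{d_n}\le c_1\frac{e_n-e_{n+1}}{e_n^\vartheta}\le\frac{c_1}{1-\vartheta}\big(e_n^{1-\vartheta}-e_{n+1}^{1-\vartheta}\big).$$
If $e_n=0$, then $d_n=0$. Thus $\sum_n\sqrt{d_n}<\infty$, and (10) completes the proof. $\square$

Running Algorithm 1 on $(\lambda f,\lambda h,\lambda g)$ multiplies all its step sizes by $\lambda$. For BDRSM, it replaces $(\gamma,\tau)$ by $(\lambda\gamma,\lambda\tau)$.

**Corollary 11** (critical step size). Suppose that Assumption 1 holds, and let $\bar\lambda=\min_i1/(\gamma_i\rho_i)\in(1,\infty]$. There is $\lambda^*\in[0,\bar\lambda]$ such that:

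- for $0<\lambda<\lambda^*$, the method has a Lyapunov function on $\mathcal P(\lambda\rho,\lambda L)$, and the conclusions of Theorem 10 hold;
- for $\lambda^*<\lambda<\bar\lambda$, it has an attracting cycle on a coercive semialgebraic problem in that class.

*Proof.* The classes increase with $\lambda$, and Assumption 1 holds for $\lambda<\bar\lambda$. Let $\lambda^*$ be the infimum of those $\lambda<\bar\lambda$ that admit such a cycle, or $\bar\lambda$ if there is none. Apply Theorem 10. $\square$

We finish by showing that no fixed memory suffices. For an integer $N\ge4$, put
$$\theta=\frac{4\pi}{2N+1},\qquad L_0=\frac34-\frac12\cos^2\theta.$$
Consider the method of Remark 1(c) with $\gamma=1$, $x_n=z_{n-1}$ and

$$s_n=z_{n-1}+\frac{\cos\theta}2(z_{n-1}-z_{n-2})-\frac18(z_{n-2}-z_{n-3})-u_n.\tag{20}$$

**Theorem 12** (unbounded memory). Let $\rho>0$, and let $\rho_h=1$, so that $h$ is arbitrary. Method (20) has the following properties.

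(i) For each $\tau>0$, there is $L_1>L_0$ such that it has a Lyapunov function on $\mathcal P(\rho,L)$ for every $0<L<L_1$.

(ii) For $L\ge L_0$, every Lyapunov function on $\mathcal P(\rho,L)$ has memory at least $N-1$.

(iii) For $\tau=0$ and every $L>L_0$, it has an attracting cycle in $\mathcal P(\rho,L)$.

*Proof.* If $u_n=\lambda x_n$ and $z_n=e^{\mathrm in\phi}$, then (20) gives $s_n=\Gamma_\lambda(\phi)z_n$, where
$$\Gamma_\lambda(\phi)=e^{-\mathrm i\phi}\Big[1-\lambda+(1-e^{-\mathrm i\phi})\Big(\frac{\cos\theta}2-\frac{e^{-\mathrm i\phi}}8\Big)\Big].$$
Expanding, we find

$$\operatorname{Re}\big[(1-e^{\mathrm i\phi})\Gamma_\lambda(\phi)\big]=(1-\cos\phi)\Big(\lambda-L_0-\tfrac12(\cos\phi-\cos\theta)^2\Big).\tag{21}$$

Moreover, $\Gamma_{L_0}(\theta)=Re^{-\mathrm i\theta/2}$ with
$$R=(1-L_0)\cos\tfrac\theta2+\tfrac12\sin\tfrac\theta2\sin\theta\cos\theta>0.$$
For $\phi=\theta$ and $\lambda=L_0$, it follows that

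$$\langle s_0,z_0-z_k\rangle=R\big[\cos\tfrac\theta2-\cos\big((k+\tfrac12)\theta\big)\big].\tag{22}$$

This is nonnegative for $|k|\le N-1$ and negative for $k=N$.

(i) By Theorem 9, it suffices to exclude periodic runs with nonconstant $z_n$ on $\mathcal P(2\rho,L)$ for some $L>L_0$. Suppose that such runs exist for values $L\downarrow L_0$.

Let $[\,\cdot\,]$ denote the sum over one period divided by $\sum_n\|\Delta z_n\|^2$. Let $\varpi$ be the probability measure on $\mathbb T$ given by the normalized squared Fourier coefficients of $\Delta z_n$. Put $y_n=Lx_n-u_n$ and $\ell=L+2\rho$. Applying (5) to $\frac L2\|\cdot\|^2-f$ gives
$$[\langle y_n,z_n-z_{n-1}\rangle]\le-\tfrac1{2\ell}[\|\Delta y_n\|^2].$$
Telescoping the definitions of the gaps gives
$$[b_n^h]+[b_n^g]+\tau[\|\Delta w_n\|^2]=[\langle s_n,z_n-z_{n-1}\rangle].$$
The sequence $s_n-y_n$ is obtained from $z_n$ by the multiplier $\Gamma_L$. Hence (21) and Parseval's identity yield
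$$[b_n^h]+[b_n^g]+\tau[\|\Delta w_n\|^2]+\tfrac1{2\ell}[\|\Delta y_n\|^2]+\tfrac14\int(\cos\phi-\cos\theta)^2d\varpi\le\frac{L-L_0}2.$$

All terms on the left are nonnegative, so they all tend to zero, and $\varpi$ concentrates at $\pm\theta$. Since $q^h=s+w$ and $\tau>0$, equations (8), (12), (21) and (22) give
$$[G^h(n,n+N)]\longrightarrow\operatorname{Re}\big(\kappa_N(\theta)\overline{\Gamma_{L_0}(\theta)}\big)=\frac{R(\cos\frac\theta2-1)}{|1-\zeta|^2}<0.$$
This contradicts Lemma 4(i).

(ii) In the plane, take $f=\frac{L_0}2\|\cdot\|^2$, $g=0$ and $h=\iota_{\{\zeta,\dots,\zeta^N\}}$. By (22), there is a run with $z_n=\zeta^n$ for $n\le N$, including its initial data, and with $w_n=0$.

On these $N$ iterations, all function values and inner products are invariant under a shift of the index. If $K+2\le N$, every formula of memory $K$ therefore has $\Phi_{K+1}=\Phi_{K+2}$, contrary to (10).

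(iii) Take $\phi=\theta$ and $L_0<\lambda<L$. This rotating solution has period $2N+1$. Its measure $\mu^1$ is a positive multiple of $(\lambda+\rho)(L-\lambda)$, and $\hat b^0>0$ by (21). It is thus a strict cycle, and Lemma 8 applies. $\square$

**Remark 2.** Consider BDRSM with $0<\rho\le L$ and arbitrary $h$. The descent inequality of [5] excludes cycles in the range (2). Above that range, examples of the kind given in [3] exclude Lyapunov functions, with $g=0$:

- If $\gamma L>1$, then (11) has no solution for $f=Lx^2/2$ and $h=\iota_{\{-1,1\}}$.
- If $(2-\nu)/2<\gamma\rho<1$, then $\xi_n$ is unbounded for $f=-\rho x^2/2$, $h=\iota_{\{0\}}$ and $\xi_1\neq0$.

Both conditions survive a small decrease of $(\rho,L)$. Theorem 9 therefore gives an attracting cycle for every $\gamma$ strictly between the bound (2) and $1/\rho$, and every $\tau\ge0$. Theorem 12 shows that the independence of (2) from $\tau$, and its short-memory proof, do not extend to all methods.

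## 4. Conclusion

For fixed-coefficient splitting methods satisfying Assumption 1, we have shown that finite-memory Lyapunov functions determine the dimension-free step size range up to its endpoint. Below the critical step size, they give square-summable steps, subsequential convergence and full convergence under the respective assumptions of Theorem 10. Above it, as long as Assumption 1 holds, some coercive semialgebraic problem has an open set of initial points attracted to a cycle. The memory needed can be arbitrarily large.

Our results do not decide the critical step size itself, and they give no bound on the dimension of the counterexample. They also leave open the case of variable step sizes and of several evaluations of one function per iteration.
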